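# Beyond Inpainting, ReGuidance Blows Up: Sharp Rates for the DPS-ODE at Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

ReGuidance, introduced by Karan, Shah and Chen, inverts a candidate solution of an inverse problem to its latent and reruns deterministic diffusion posterior sampling (DPS) from there. For inpainting under a Gaussian mixture on the hypercube, its output tends to the projection of the candidate onto the consistent subspace as the measurement noise $\sigma$ vanishes. We ask what the output tends to for other measurements.

It goes to infinity, in directions that the measurement cannot see. For almost every linear inverse problem in the same model, the output has norm of order $1/\sigma$, and its leading term does not depend on the candidate. For superresolution the order is $\sigma^{-\beta}$, with an explicit exponent $0<\beta<1$. Inpainting is the only type of measurement that is stable for all observations.

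The $1/\sigma$ blow-up also occurs in the bimodal model used to argue that ReGuidance improves realism. It occurs for an open set of measurements under every mixture of two or more identity-covariance Gaussians. Finally, we prove that annealing the guidance target removes it.

## 1 Introduction

Diffusion posterior sampling [CKM+23] solves an inverse problem by steering a pretrained diffusion model with the gradient of the reconstruction loss at the denoised state. It does not sample the posterior. Karan, Shah and Chen [KSC25] proposed to judge it by two weaker criteria: the output should fit the measurement (*reward*) and be likely under the prior (*realism*). Their wrapper, ReGuidance, starts the DPS-ODE at the latent of a given reconstruction.

They support it with two results in the limit of small measurement noise $\sigma$. On a hypercube mixture with an inpainting measurement, the wrapper projects its input onto the consistent subspace. On a bimodal mixture, a modified wrapper contracts its input toward a mode. The modification drops a term from the Jacobian of the denoiser, on the grounds that it has no qualitative effect.

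**Is inpainting special?** In the ImageNet experiments of [KSC25], the wrapper improves 11 of the 12 reported inpainting scores and only 3 of the 12 superresolution scores. In the second task it is also seen to magnify small artifacts. This leads to our question: *what becomes of the projection theorem when inpainting is replaced by superresolution, or by any other linear measurement?*

### 1.1 Our contributions

We work with exact scores and exact integration, and obtain three groups of results.

**1. Blow-up on every mixture.** The output is $(\omega+o(1))/\sigma$, where the vector $\omega$ lies in the null space of the measurement and does not depend on the input. For every mixture with at least two components, $\omega\ne0$ on a nonempty open set of measurements (Section 3.1). The true posterior, in contrast, converges as $\sigma\to0$.

**2. Exact rates in both models of [KSC25].** For almost every input, the output is of order $1/\sigma$, or of order $\sigma^{-\gamma/(1+\gamma)}$ for an explicit eigenvalue $\gamma>0$, or bounded. The first case holds for almost every measurement. It includes the bimodal setting of [KSC25], so the dropped Jacobian term changes the outcome. Superresolution falls in the second case, even when the input is the ground truth (Section 3.2).

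**3. A repair.** If the guidance target moves gradually from the measurement of the prior mean to the observation, the output is consistent and bounded uniformly in $\sigma$. This holds for all mixtures and measurements considered here (Section 3.3).

### 1.2 Related work

**Theory for DPS.** The closest work is [KSC25]. Porteous et al. [PPM+26] give a Feynman–Kac formula for the bias of the DPS-SDE. They also identify a low-temperature instability, which is an oscillation caused by Euler discretization. Ours is an unbounded drift of the exact flow. Burns and Fridovich-Keil [BF26] diagnose failures of DPS against a finite-sample posterior, and Dandapanthula and Boffi [DB26] analyze reward hacking by plug-in guidance. We know of no published result on divergence in the null space or on its rate.

**Strong guidance.** Chidambaram et al. [CGC+24] show that classifier-free guidance of weight $w$ moves samples of a one-dimensional Gaussian mixture a distance of order $\sqrt w$. Our generic rate is also the square root of the guidance weight. Their samples move in a direction that improves the reward, whereas ours move in directions along which it is constant.

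**Changing the guidance at high noise.** It is known that DPS overweights the measurement early in sampling [Men26], and methods such as ΠGDM [SVMK23] reduce the weight there. Zhou et al. [ZZS+24] observe empirically that DPS injects high frequencies early, and they use a time-dependent measurement as the target. Our repair is a simple instance of their idea. What is new is the guarantee.

## 2 ReGuidance at small noise

### 2.1 Technical preliminaries

The prior is a finite mixture $q=\sum_j\pi_j\mathcal N(c_j,\mathrm{Id})$ on $\mathbb R^d$, with positive weights and distinct centers of norm at most $R_{\max}$. The matrix $A\in\mathbb R^{m\times d}$ has rank $m$, with $1\le m<d$. We write $P$ for the orthogonal projection onto $\ker A$.

We index Ornstein–Uhlenbeck time $t$ by the signal level $\alpha=e^{-t}$. Let $h_\alpha(\theta)$ and $\Sigma_\alpha(\theta)$ be the mean and covariance of the centers under the tilted weights
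$$\tilde\pi_j\propto\pi_j\exp\big(\langle c_j,\theta\rangle-\alpha^2\|c_j\|^2/2\big).$$
Define
$$\mu_\alpha(\theta)=\theta+(1-\alpha^2)h_\alpha(\theta),\qquad J_\alpha=\nabla_\theta\mu_\alpha=\mathrm{Id}+(1-\alpha^2)\Sigma_\alpha\succeq\mathrm{Id}.$$
At state $X$, the score is $\alpha h_\alpha(\alpha X)-X$ and the denoiser is $\mu_\alpha(\alpha X)$. The probability flow ODE is therefore $X'=h_\alpha(\alpha X)$. The DPS-ODE with guidance strength $1/\sigma^2$ is
$$X'=h_\alpha(\alpha X)+\sigma^{-2}J_\alpha(\alpha X)A^\top r,\qquad r=y-A\mu_\alpha(\alpha X).\tag{1}$$

On input $x$, ReGuidance runs the probability flow ODE from $X(1)=x$ down to $\alpha=e^{-T}$. It then runs (1) back up and returns $\hat x=X(1)$.

Let $z=z(x)$ be the value at $\alpha=0$ of the first trajectory. The map $x\mapsto z$ is a diffeomorphism of $\mathbb R^d$, and the algorithm's latent is $z+O(e^{-T})$. Statements about almost every input thus also apply to the DPS-ODE with a Gaussian latent.

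Except in Section 3.3, we fix $q,A,y,x$ and let $\sigma\to0$ with any $T\ge3\log(1/\sigma)$. This includes the long-horizon regime of [KSC25, Theorem 4]. Constants never depend on $\sigma$ or $T$.

### 2.2 The limiting ODE

Put $\xi=\alpha/\sigma$, $w=\sigma X$ and $\theta=\alpha X=\xi w$. Then (1) becomes
$$\frac{dw}{d\xi}=\sigma^2h_\alpha(\theta)+J_\alpha(\theta)A^\top r,\qquad e^{-T}/\sigma\le\xi\le1/\sigma.\tag{2}$$
Setting $\sigma=0$ gives an equation in which the input no longer appears:
$$\frac{d\bar w}{d\xi}=J_0(\bar\theta)A^\top\bar r,\qquad\bar w(0)=0,\qquad\bar\theta=\xi\bar w,\qquad\bar r=y-A\mu_0(\bar\theta).\tag{3}$$

**Lemma 1.** *The following hold, with constants locally uniform in the weights, the centers, $A$, $y$ and $x$.*

1. *$\|r\|,\|\bar r\|\le C/(1+\xi^2)$. In particular $A\hat x\to y$.*
2. *The **escape vector** $\omega=\lim_{\xi\to\infty}\bar w(\xi)$ exists, lies in $\ker A$, and is continuous in the parameters. At all times,*
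$$\|\theta-\alpha\hat x\|\le C_0,\qquad\|\bar\theta-\xi\omega\|\le C_0.\tag{4}$$
*Thus $\omega=0$ if and only if $\bar\theta$ is bounded.*
3. *For fixed $\xi>0$, $w(\xi)=\bar w(\xi)+\sigma\Phi_\xi z+o(\sigma)$ with $\Phi_\xi$ an invertible matrix. Moreover $\sigma\hat x\to\omega$.*

The proof is in Appendix A. The mechanism is as follows. Guidance becomes strong at $\alpha\approx\sigma$. The denoiser sees only $\alpha X$, so matching $y$ at that time requires $\|X\|\approx1/\sigma$. As $\alpha$ grows, guidance pulls the state back, but along directions $J_\alpha A^\top$ that have changed in the meantime. The unconditional drift is bounded and cannot remove the remainder, which is $\omega/\sigma$.

## 3 Theoretical results

### 3.1 Blow-up on every mixture

For a single component, $J_\alpha=\mathrm{Id}$, so guidance never changes $PX$. ReGuidance then tends to the orthogonal projection for every $A$ and $y$. No other mixture is stable for all measurements.

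**Theorem 1.** *Let $d\ge2$ and let $q$ have at least two components. There is a unit vector $v$ such that $\omega\ne0$ for $A=v^\top$ and all sufficiently large $y$. Consequently, on a nonempty open set of pairs $(v,y)$, every input gives $\|\hat x\|=\Theta(1/\sigma)$ and $\log q(\hat x)=-\Theta(1/\sigma^2)$.*

We find $v$ near a direction that exposes an edge of the convex hull of the centers. The proof is in Appendix B. In the models below, no size condition on $y$ is needed.

### 3.2 Exact rates

**Setup.** For $R_1,\dots,R_d\ge0$, not all zero, let
$$q=\bigotimes_{i=1}^d\Big(\tfrac12\mathcal N(R_i,1)+\tfrac12\mathcal N(-R_i,1)\Big).$$
This family contains both models of [KSC25]. The *hypercube* model has $R_i=R$ for all $i$. The *bimodal* model has $R_1=R$ and $R_i=0$ otherwise.

**Theorem 2 (Informal, see Theorems 3 and 4).** *For almost every $(A,y)$, the output has norm of order $1/\sigma$. For each remaining $(A,y)$, the growth exponent is determined by the curvature of the surface $\{A\mu_0(\theta)=y\}$ at its point closest to the origin.*

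#### 3.2.1 Proof preliminaries and formal statements

Here $h_\alpha(\theta)_i=R_i\tanh(R_i\theta_i)$, and $J_0$ is diagonal with entries $j_i(\theta_i)$, where
$$j_i(s)=1+R_i^2\operatorname{sech}^2(R_is).$$
Let $\gamma_i(s)=-s\,j_i'(s)/j_i(s)$. This is nonnegative, and it is positive exactly when $R_is\neq0$.

The surface $\mathcal M=\{\theta:A\mu_0(\theta)=y\}$ has a unique point $\theta^*$ of least norm (Appendix C.1). Define
$$\gamma=\max_{0\ne k\in\ker A}\ \frac{\sum_i\gamma_i(\theta_i^*)\,k_i^2/j_i(\theta_i^*)^2}{\sum_ik_i^2/j_i(\theta_i^*)^2}.\tag{5}$$

**Theorem 3.** *For every $A$ and $y$, exactly one of the following holds.*

- **(a)** *$\omega\ne0$. Then $\|\hat x\|=\Theta(1/\sigma)$ for every input.*
- **(b)** *$\omega=0$ and $\gamma>0$. Then $\|\hat x\|=O(\sigma^{-\gamma/(1+\gamma)})$ for every input. There is a nonzero linear map $\ell$ such that $\|\hat x\|=\Theta(\sigma^{-\gamma/(1+\gamma)})$ whenever $\ell z(x)\neq0$, and hence for almost every input.*
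- **(c)** *$\omega=0$ and $\gamma=0$. Then $\|\hat x\|=O(1)$ for every input.*

**Theorem 4.** *For every $1\le m<d$, case (a) holds on an open set of pairs $(A,y)$ whose complement has Lebesgue measure zero.*

We can now answer the opening question.

**Corollary 5.**

1. **Only inpainting is stable.** *In the hypercube model, suppose the row space of $A$ is spanned by coordinate vectors. Then $\hat x$ tends to the projection of $x$ onto $\{x':Ax'=y\}$, as in [KSC25]. For every other $A$, and every $y$ outside a proper linear subspace, $\|\hat x\|$ grows as a positive power of $1/\sigma$ for almost every input.*

2. **Superresolution.** *In the hypercube model, let $A$ average disjoint blocks of at least two coordinates. Consider a block $B$ with observed average $y_B\ne0$ on which $x$ is not constant. Let $s$ solve $s+R\tanh(Rs)=y_B$. Then*
$$\|\hat x_B\|=\Theta\big(\sigma^{-\gamma/(1+\gamma)}\big),\qquad\gamma=\frac{2R^3s\,\operatorname{sech}^2(Rs)\tanh(Rs)}{1+R^2\operatorname{sech}^2(Rs)}>0.$$

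3. **The bimodal model.** *Let $A=v^\top$ with $\|v\|=1$ and $0<v_1<1$. Let $y>0$, for instance $y=Rv_1$ as in [KSC25]. There is $\Psi>0$ such that, for every input,*
$$\sigma\hat x\to\Psi\,(e_1-v_1v)\ne0.$$

For example, let a $2\times2$ block of the true image be the mode $(R,R,R,-R)$, and give ReGuidance the true image as input. The output has the correct block average in the limit, but its detail within the block diverges. As $R\to\infty$ we have $\gamma\to\frac12\ln3$, so the exponent tends to about $0.355$.

Part 3 does not contradict [KSC25, Theorem 4], which concerns the modified ODE. It shows that the conclusion of that theorem fails for ReGuidance itself.

#### 3.2.2 Proof overview

Case (a) of Theorem 3 follows from Lemma 1. When $\omega=0$, the trajectory passes through three stages.

- **Stage 1.** It follows the limiting trajectory $\bar\theta$, which converges to $\theta^*$.
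- **Stage 2.** The point $\theta^*$ repels within $\mathcal M$. The latent perturbs the trajectory by an amount of order $\sigma\xi^{1+\gamma}$. This becomes of order one at $\alpha\approx\sigma^{\gamma/(1+\gamma)}$.
- **Stage 3.** If $\gamma>0$, an energy inequality prevents the trajectory from returning. By (4), $\theta$ then grows in proportion to $\alpha$, which gives the final size.

For Theorem 4, we show that $\{\omega=0\}$ is a real-analytic set, and we exhibit one point outside it. The proofs are in Appendix C.

### 3.3 Restoring stability

The blow-up arises because the denoiser is asked to match $y$ while it can barely move from the prior mean $\bar c=\sum_j\pi_jc_j$. We keep the guidance strength and the full Jacobian, and change only the target.

> **Algorithm 1: ReGuidance with an annealed target**
>
> 1. Extract the latent of $x$ at $\alpha=e^{-T}$, as before.
> 2. Run (1) with $y$ replaced by $y_\alpha=\alpha y+(1-\alpha)A\bar c$.
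> 3. Return $\hat x=X(1)$.

**Theorem 6.** *Let $q$ be any mixture as in Section 2.1, and let $d_y$ be the distance from $\bar c$ to $\{x':Ax'=y\}$. For all $A,y,x,\sigma,T$ with $e^{-T}\|A\|(1+\|x\|)\le\sigma$, Algorithm 1 satisfies*
$$\Big(\|\hat x\|^2+\sigma^{-2}\|A\hat x-y\|^2\Big)^{1/2}\le\|x\|+C(1+d_y^2),$$
*where $C$ depends only on $R_{\max}$.*

Thus $A\hat x\to y$ while $\log q(\hat x)$ stays bounded. For hypercube inpainting the unobserved coordinates receive no guidance, so the projection property is retained. The proof is in Appendix D.

## 4 Outlook

In the models introduced to explain ReGuidance, stability at small noise is exceptional. For almost every measurement, the latent has no effect on the leading term of the output.

Our blow-up results are asymptotic, in fixed dimension, and concern the constant guidance strength analyzed in [KSC25]. Implementations typically use a fixed horizon and normalize the guidance by the residual. Corollary 5 is consistent with the reported magnification of superresolution artifacts, but we have not shown that it is the cause. It also remains open whether Algorithm 1 improves likelihood, beyond keeping it bounded.

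---

**Roadmap for appendix.**

- Appendix A proves Lemma 1.
- Appendix B proves Theorem 1.
- Appendix C proves Theorems 3 and 4 and Corollary 5.
- Appendix D proves Theorem 6.

A dot denotes the derivative in $\tau=\log\xi$. We write $a>0$ for the least eigenvalue of $AA^\top$, so that $AJ_\alpha^2A^\top\succeq a\,\mathrm{Id}$. Derivatives of norms are one-sided where necessary.

## A Deferred proofs from Section 2

We have
$$\Sigma_\alpha=\tfrac12\sum_{i,j}\tilde\pi_i\tilde\pi_j(c_i-c_j)(c_i-c_j)^\top,\qquad\tilde\pi_i\tilde\pi_j\le Ce^{-|\langle c_i-c_j,\theta\rangle|}.\tag{6}$$
The inequality holds because $\tilde\pi_i\tilde\pi_j\le\min(\tilde\pi_i/\tilde\pi_j,\tilde\pi_j/\tilde\pi_i)$. Hence, uniformly in $\theta$ and $\alpha\in[0,1]$,
$$\|\Sigma_\alpha\theta\|\le C,\qquad\theta^\top\Sigma_\alpha\theta\le C.\tag{7}$$

**Proof of Lemma 1.** The computations include (3) as the case $\sigma=\alpha=0$. By (2),
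$$\dot\theta=\theta+\alpha^2h_\alpha+\xi^2J_\alpha A^\top r.\tag{8}$$
The quantities $h_\alpha$, $J_\alpha$ and $\partial_\alpha\mu_\alpha$ are bounded, and $J_\alpha\theta=\mu_\alpha+O(1)$ by (7). Therefore
$$\dot r=-AJ_\alpha\dot\theta-\alpha A\,\partial_\alpha\mu_\alpha=(\mathrm{Id}-\xi^2AJ_\alpha^2A^\top)r-y+O(1),\tag{9}$$
where the last term is bounded independently of $y$.

On bounded intervals of $\xi$, Grönwall's inequality applied to (2) bounds $w$ and $r$. Once $a\xi^2\ge6$, the function $\kappa=\xi^2\|r\|$ satisfies
$$\dot\kappa\le\xi^2\big(\|y\|+C-a\kappa/2\big).\tag{10}$$
So $\kappa$ is bounded, which proves Part 1.

Since $\sigma^2\le2/(1+\xi^2)$ for $\xi\le1/\sigma$, we get $\|dw/d\xi\|\le C/(1+\xi^2)$. Integrating from $\xi$ to the final time shows that $\omega$ exists and proves (4). The vector $\omega$ is a locally uniform limit of continuous functions of the parameters, so it is continuous. Since $A\bar\theta$ is bounded, $A\omega=0$. This proves Part 2.

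The initial time in (2) is at most $\sigma^2$, and at that time $w-\bar w=\sigma z+O(\sigma^2)$. On compact sets, the vector fields of (2) and (3) differ by $O(\sigma^2)$. The expansion in Part 3 follows, with $\Phi_\xi$ the fundamental matrix of the linearization of (3). By (4), $\limsup_{\sigma\to0}\|\sigma\hat x-\omega\|\le2C_0/\xi$ for every $\xi$. ∎

## B Deferred proofs from Section 3.1

We prove Theorem 1. Only (3) is involved, so we drop bars and the subscript $0$. Let $A=v^\top$ with $\|v\|=1$, and write $P_v=\mathrm{Id}-vv^\top$. Constants in this appendix do not depend on $y$.

Every $v$ has a circular cone $\mathcal C_v$ around it on which
$$\Sigma(\theta)v\ \text{ and its derivative in }\theta\ \text{ are }\ O(e^{-c\|\theta\|}).\tag{11}$$
Indeed, by (6), each nonzero term of $\Sigma v$ involves a center that does not maximize $\langle\cdot,v\rangle$. In a narrow cone, the tilted weight of such a center is exponentially small.

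### B.1 The initial deflection

Consider the auxiliary equation
$$W'(s)=J(sW)v,\qquad W(0)=0.$$
Its solution satisfies $\langle W,v\rangle\ge s$ and $\|W\|\le Cs$. By (7),
$$\big(\tfrac12\|P_vW\|^2\big)'=\langle W,\Sigma v\rangle-\langle W,v\rangle\,v^\top\Sigma v\le C/s.$$
Thus $\|P_vW\|^2\le C\log(2+s)$, uniformly in $v$. So $sW$ eventually stays in $\mathcal C_v$, the integral
$$b(v)=\int_0^\infty\Sigma(sW)v\,ds$$
converges, and $P_vW(s)\to P_vb(v)$.

**Lemma 2.** *Some unit vector $v$ has $P_vb(v)\ne0$.*

*Proof.* Suppose not. The convex hull of the centers has an edge, possibly the hull itself. Let $\delta$ be its unit direction. Since $d\ge2$, there is a unit vector $v_0\perp\delta$ such that $\langle\cdot,v_0\rangle$ is maximized over the hull exactly on this edge.

Put $v_\epsilon=\cos\epsilon\,v_0+\sin\epsilon\,\delta$, and let $W_\epsilon$ be the corresponding solution. By the uniform bounds above, there is $s_0$ such that, for small $\epsilon\geq 0$ and $s\ge s_0$,
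$$sW_\epsilon\in\mathcal C_{v_0},\qquad\langle sW_\epsilon,v_0\rangle\ge s^2/2.$$
Both conditions are convex. So (11) gives, for all $s$,
$$\|(\Sigma(sW_\epsilon)-\Sigma(sW_0))v_0\|\le Cse^{-cs^2}\|W_\epsilon-W_0\|.$$
The remaining part of $(W_\epsilon-W_0)'$ is $O(\epsilon)$, so Grönwall's inequality gives $\|W_\epsilon-W_0\|\le C\epsilon s$. It follows that
$$b(v_\epsilon)=b(v_0)+O(\epsilon)+\sin\epsilon\int_0^\infty\Sigma(sW_\epsilon)\delta\,ds.$$

Take the inner product with $\cos\epsilon\,\delta-\sin\epsilon\,v_0$, which is orthogonal to $v_\epsilon$. By assumption the left side gives zero, and $\langle\delta,b(v_0)\rangle=0$. Also $\int\|\Sigma(sW_\epsilon)v_0\|\,ds=O(1)$. Hence $\int\delta^\top\Sigma(sW_\epsilon)\delta\,ds=O(1)$ as $\epsilon\downarrow0$. By Fatou's lemma,
$$\int_0^\infty\delta^\top\Sigma(sW_0)\delta\,ds<\infty.$$

On the other hand, $\langle\delta,b(v_0)\rangle=0$ implies
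$$\langle\delta,W_0(s)\rangle=-\int_s^\infty\delta^\top\Sigma v_0=O(e^{-cs^2}).$$
So the tilted weights at $sW_0$ converge to the prior weights conditioned on the edge. That distribution has positive variance along $\delta$, which contradicts the finiteness of the integral. ∎

### B.2 The deflection survives

Fix $v$ as in Lemma 2, and let $y$ be large. Let $\xi_y$ be the first zero of $r$, which is initially positive.

**Before $\xi_y$.** Here $\langle v,w\rangle'\ge r\ge y-R_{\max}-\xi\langle v,w\rangle$. Hence
$$\langle v,w\rangle\ge(y-R_{\max})D(\xi),\qquad D(\xi)=e^{-\xi^2/2}\int_0^\xi e^{s^2/2}\,ds.$$
The function $D$ is positive, tends to zero, and satisfies $D'=1-\xi D$. So $\xi_DD(\xi_D)>1$ for some $\xi_D$. Since $r\le y+R_{\max}-\xi\langle v,w\rangle$, we get $\xi_y\le\xi_D$ for large $y$. On $[0,\xi_y]$ we therefore have
$$0\le r\le2y,\qquad\langle v,w\rangle\ge cy\xi,\qquad\|w\|\le Cy\xi.$$
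Since $\langle v,\theta(\xi_y)\rangle\ge y-R_{\max}$, the last bound gives $\xi_y\ge c$.

Put $W^y(s)=w(s/\sqrt y)/\sqrt y$. Then $\theta=sW^y$ and $(W^y)'=(r/y)J(sW^y)v$. So $W^y\to W$ on compact intervals as $y\to\infty$.

For $s\le\sqrt y\,\xi_y$ we have $\langle v,W^y\rangle\ge cs$. Beyond a large fixed time $s_1$, the point $\theta$ thus lies in $\mathcal C_v$ as long as $\|P_vW^y\|\le2\|P_vb(v)\|$. While it does, $\|(P_vW^y)'\|\le Ce^{-cs^2}$ by (11). Choosing first $s_1$ and then $y$ large keeps $P_vW^y$ within $\|P_vb(v)\|/2$ of $P_vb(v)$ on $[s_1,\sqrt y\,\xi_y]$. Consequently
$$\|P_v\theta(\xi_y)\|\ge c\sqrt y.\tag{12}$$

**After $\xi_y$.** By (9), $\dot r<0$ whenever $r=0$. So $r\le0$ from now on, and $\langle v,\theta\rangle\ge y/2$. Since $r(\xi_y)=0$ and $\xi_y\ge c$, equations (9) and (10) give $\kappa=\xi^2|r|\le Cy$.

Write $\nu=v^\top\Sigma v$. Cauchy–Schwarz and (7) give $|\theta^\top\Sigma v|\le C\sqrt\nu$. By (8),
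$$\begin{aligned}\frac d{d\tau}\tfrac12\|P_v\theta\|^2&=\|P_v\theta\|^2+\kappa\big(\langle v,\theta\rangle\nu-\theta^\top\Sigma v\big)\\&\ge\|P_v\theta\|^2+\kappa\big(y\nu/2-C\sqrt\nu\big)\ \ge\ \|P_v\theta\|^2-C'.\end{aligned}$$
Together with (12), this shows that $\theta$ is unbounded for large $y$. So $\omega\ne0$.

The remaining claims follow from Lemma 1 and from $\log q(x')=-\|x'\|^2/2+O(1+\|x'\|)$. ∎

## C Deferred proofs from Section 3.2

### C.1 Coordinates that straighten the guidance

Now $h_\alpha=h$ does not depend on $\alpha$, and $J_\alpha$ is diagonal. Let $F_\alpha$ be the coordinatewise map with $F_\alpha(0)=0$ and $\nabla F_\alpha=J_\alpha^{-1}$. By (8),
$$\frac d{d\tau}F_\alpha(\theta)=G_\alpha(\theta)+\xi^2A^\top r,\qquad G_\alpha=J_\alpha^{-1}(\theta+\alpha^2h)+\alpha\,\partial_\alpha F_\alpha.\tag{13}$$
Both $F_\alpha$ and $G_\alpha$ are analytic in $(\theta,\alpha^2)$. In these coordinates, guidance acts only in the row space of $A$.

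Write $F=F_0$, $G=G_0$ and $\psi=G-F$. Then
$$G_i(s)=s/j_i(s),\qquad G_i'=(1+\gamma_i)/j_i>0,\qquad\psi_i'=\gamma_i/j_i.$$
Each $\psi_i$ is odd and bounded, and is $O(|s|^3)$ near zero. It is strictly increasing if $R_i>0$, and zero otherwise.

By (13), $\frac d{d\xi}[PF(\bar\theta)/\xi]=P\psi(\bar\theta)/\xi^2$. We have $\bar\theta=O(\xi^2)$ near zero and $F(\theta)=\theta+O(1)$ everywhere. Hence
$$PF(\bar\theta(\xi))=\xi P\int_0^\xi\frac{\psi(\bar\theta(s))}{s^2}\,ds,\qquad\omega=P\int_0^\infty\frac{\psi(\bar\theta(s))}{s^2}\,ds.\tag{14}$$

**The point $\theta^*$.** The map $\mu_0$ is a diffeomorphism, so $\mathcal M$ is a nonempty closed submanifold. By Lagrange multipliers, any point of least norm on it satisfies $PG=0$. If $\theta,\theta'\in\mathcal M$ both satisfy $PG=0$, then
$$\langle G(\theta)-G(\theta'),\mu_0(\theta)-\mu_0(\theta')\rangle=0,$$
because the first vector is in the row space of $A$ and the second is in its kernel. Both maps are coordinatewise strictly increasing, so $\theta=\theta'$. Thus $\theta^*$ is both the unique minimizer and the unique zero of $PG$ on $\mathcal M$.

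**An energy inequality.** Let $\mathcal H=\frac12(\|\theta\|^2-\xi^2\|r\|^2)$. Using (8), $\partial_\alpha\mu_\alpha=-2\alpha h$ and Lemma 1,
$$\dot{\mathcal H}=\langle\dot\theta-\alpha^2h,\dot\theta\rangle-\xi^2\|r\|^2-2\alpha^2\xi^2\langle r,Ah\rangle\ge\tfrac12\|\dot\theta\|^2-C(\xi^{-2}+\alpha^2).\tag{15}$$
For $\theta$ in a bounded set, (8) also gives
$$\|\dot\theta\|\ge\|PJ_\alpha^{-1}\dot\theta\|\ge\|PG(\theta)\|-C\alpha^2.\tag{16}$$

**A chart at $\theta^*$.** Let $J_*=J_0(\theta^*)$ and $V=J_*^{-1}\ker A$. Let $Q$ be the orthogonal projection onto $V$, so that $QJ_*A^\top=0$. Define
$$p=QJ_*\big(F_\alpha(\theta)-F(\theta^*)\big)\in V.$$
At $\theta=\theta^*$ and $\alpha=0$, the derivative of $\theta\mapsto(p,r)$ is $(Q,-AJ_*)$, which is invertible. So $(p,r)$ are analytic coordinates near $\theta^*$ for small $\alpha$. In them,
$$\dot p=f(p,r,\alpha^2),\qquad\dot r=-\xi^2B(p,r,\alpha^2)\,r+g(p,r,\alpha^2),\tag{17}$$
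where $f=QJ_*G_\alpha$, $B=AJ_\alpha^2A^\top$ and $g$ are analytic. Moreover $f(0)=0$ and
$$\partial_pf(0)=\Lambda:=Q\operatorname{diag}\big(1+\gamma_i(\theta_i^*)\big)\big|_V.$$
The operator $\Lambda$ is symmetric and $\Lambda\succeq\mathrm{Id}$. By (5), its top eigenvalue is $\lambda=1+\gamma$. Let $Q_+$ be the orthogonal projection onto the top eigenspace.

### C.2 Proof of Theorem 3

Case (a) is part of Lemma 1. Assume $\omega=0$.

#### Stage 1: approach to $\theta^*$

By Lemma 1 and (8), both $\bar\theta$ and its $\tau$-derivative are bounded. By (15) and (16), $\|PG(\bar\theta)\|^2$ is integrable on $\tau\ge0$. It is uniformly continuous, so it tends to zero. Since $\bar r\to0$, every limit point of $\bar\theta$ is a zero of $PG$ on $\mathcal M$. Thus $\bar\theta\to\theta^*$.

For large $\xi$, (17) gives $\frac d{d\tau}\|\bar p\|\ge\frac12\|\bar p\|-C\xi^{-2}$. If $\|\bar p\|$ exceeded $2C\xi^{-2}$ at such a time, it would increase forever. Therefore
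$$\|\bar p\|+\|\bar r\|=O(\xi^{-2}).\tag{18}$$

#### Stage 2: amplification of the latent

Put $\Delta p=p-\bar p$, $\Delta r=r-\bar r$ and $\eta=\sigma\xi^\lambda$. Note that $\alpha\le\eta$ for $\xi\ge1$. Subtracting the two copies of (17) and using (18) gives
$$\begin{aligned}\Delta\dot p&=\Lambda\Delta p+O\big((\xi^{-2}+\|\Delta p\|)\|\Delta p\|+\|\Delta r\|+\eta^2\big),\\ \Delta\dot r&=-\xi^2B\,\Delta r+O\big(\|\Delta p\|+\|\Delta r\|+\eta^2\big).\end{aligned}$$
In the second line, the difference of the two values of $B$ multiplies the bounded vector $\xi^2\bar r$. The implied constants do not depend on the input. Set
$$u=\Delta p/\eta,\qquad\varphi=\xi^2\|\Delta r\|/\eta.$$

**Lemma 3.** *There is $\xi_1$ such that for each $H\ge1$ there are $K>0$ and $\eta_0\in(0,1)$ with the following property. Suppose that at some $\xi_2\ge\xi_1$ the trajectory is in the chart and $\|u\|+\varphi\le H$. Then for all $\xi\ge\xi_2$ with $\eta\le\eta_0$, it remains in the chart and*
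$$\|Q_+\dot u\|\le K(\xi^{-2}+\eta).$$

*Proof.* Let $M(\xi)=H+\sup_{[\xi_2,\xi]}\|u\|$. For large $\xi_1$, the second difference equation gives $\dot\varphi\le\xi^2(CM-a\varphi/2)$. Since $M$ is nondecreasing, $\varphi\le CM$. The first equation then gives
$$\dot u=(\Lambda-\lambda)u+O(M\xi^{-2}+M^2\eta).$$
Since $\Lambda-\lambda\preceq0$, integration yields $M\le2H+C(M\xi_1^{-2}+M^2\eta_0)$.

Choose $C\xi_1^{-2}\le1/4$ and $16CH\eta_0<1$. Then $M$ cannot reach $4H$. So $\Delta p$ and $\Delta r$ are $O(H\eta_0)$, and decreasing $\eta_0$ keeps the trajectory in the chart. Finally apply $Q_+$, which annihilates $\Lambda-\lambda$. ∎

For fixed $\xi\ge\xi_1$, Part 3 of Lemma 1 shows that $(\Delta p,\Delta r)/\sigma$ converges to an invertible linear function of $z$. Define the linear map $\ell_\xi z=\lim_{\sigma\to0}Q_+u(\xi)$.

For each input, Lemma 3 applies at $\xi_1$ with some $H$, once $\sigma$ is small. It gives
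$$\|Q_+u(\xi')-Q_+u(\xi)\|\le K\big(\xi^{-2}+\eta(\xi')\big)\qquad\text{for }\xi_1\le\xi\le\xi',\ \eta(\xi')\le\eta_0.\tag{19}$$
Letting $\sigma\to0$ shows that $\ell_\xi z$ is Cauchy as $\xi\to\infty$. Its limit $\ell z$ is linear in $z$.

The map $\ell$ is nonzero. For a large $\xi_2$, use invertibility to choose $z$ so that $u(\xi_2)$ tends to a unit top eigenvector and $\varphi(\xi_2)\to0$. Lemma 3 with $H=2$ places $\ell z$ within $K\xi_2^{-2}$ of that eigenvector. Here $K$ does not depend on $\xi_2$, so $\ell z\neq0$ for large $\xi_2$.

Now fix the input and a constant $\eta_1\le\eta_0$. Let $\xi_\sigma$ be the time at which $\eta=\eta_1$. The signal level at that time is
$$\alpha_\sigma=\eta_1^{1/\lambda}\sigma^{\gamma/(1+\gamma)}.$$
The trajectory is still in the chart, so (4) gives $\|\hat x\|\le C/\alpha_\sigma$. This proves (c) and the upper bound in (b).

#### Stage 3: escape

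Suppose $\gamma>0$ and $\ell z\ne0$, so that $\alpha_\sigma\to0$. Choose $\eta_1$ with $K\eta_1<\|\ell z\|/2$. By (19), $\|\Delta p(\xi_\sigma)\|\ge\eta_1\|\ell z\|/2$ for small $\sigma$. By (18), $\theta(\xi_\sigma)$ is then bounded away from $\theta^*$.

Suppose that $\alpha_\sigma\|\hat x\|\to0$ along some sequence. Fix $S>1$ and consider the window $[\xi_\sigma,S\xi_\sigma]$. By Lemma 1, uniformly on this window,
$$\|\theta\|\le C_0+o(1),\qquad A\mu_0(\theta)\to y,\qquad\mathcal H=\tfrac12\|\theta\|^2+o(1).$$
The positive constants $c_1,c_2$ below do not depend on $S$.

Since $\theta^*$ is the unique minimizer on $\mathcal M$, compactness gives $\|\theta(\xi_\sigma)\|^2\ge\|\theta^*\|^2+2c_1$. By (15), $\|\theta\|^2\ge\|\theta^*\|^2+c_1$ throughout the window. Since $\theta^*$ is the only zero of $PG$ on $\mathcal M$, compactness and (16) give $\|\dot\theta\|\ge c_2$ throughout the window.

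By (15), $\mathcal H$ therefore increases by at least $\frac12c_2^2\log S-o(1)$. For large $S$ this contradicts the bound on $\|\theta\|$. Hence $\liminf\alpha_\sigma\|\hat x\|>0$. ∎

### C.3 Proof of Theorem 4

Write $\zeta=(A,y)$. The set of parameters with $\operatorname{rank}A=m$ is open and of full measure, and it is connected because $m<d$. By Lemma 1, $\mathcal Z=\{\zeta:\omega=0\}$ is closed in it.

**Step 1: near each of its points, $\mathcal Z$ is the zero set of an analytic map.** We use the classical Lyapunov–Perron construction of a stable manifold.

Fix $\zeta_0\in\mathcal Z$, and freeze $\theta^*,J_*,Q,\Lambda$ and $B_*=B(0)$ at their values for $\zeta_0$. For nearby $\zeta$, let $P_A$ be the projection onto $\ker A$ and use the coordinates
$$p=QJ_*P_A\big(F(\theta)-F(\theta^*)\big),\qquad r=y-A\mu_0(\theta).$$
At $\zeta_0$ these are the previous coordinates. The limiting equation has the form (17), with $f,B,g$ analytic in $(p,r,\zeta)$. Extend them holomorphically to a complex neighborhood of $(0,0,\zeta_0)$.

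Let $E(\tau,s)=\exp(-B_*(e^{2\tau}-e^{2s})/2)$. The small bounded solutions on $[\tau_1,\infty)$ with $r(\tau_1)=r_1$ are exactly the small fixed points of
$$\begin{aligned}p(\tau)&=-\int_\tau^\infty e^{\Lambda(\tau-s)}\,(f-\Lambda p)(s)\,ds,\\ r(\tau)&=E(\tau,\tau_1)r_1+\int_{\tau_1}^\tau E(\tau,s)\big(g-e^{2s}(B-B_*)r\big)(s)\,ds.\end{aligned}$$
The kernels satisfy $\int_\tau^\infty\|e^{\Lambda(\tau-s)}\|\,ds\le1$ and $\int_{\tau_1}^\tau\|E(\tau,s)\|e^{2s}\,ds\le1/a$.

Give continuous complex paths the norm $\max(\sup\|p\|,L\sup\|r\|)$, where $L\ge1$. On the ball of radius $\varrho$, the map above has Lipschitz constant
$$O\big(L^{-1}+\varrho+\|\zeta-\zeta_0\|+Le^{-2\tau_1}\big).$$
It sends the zero path to a path of norm $O(\|\zeta-\zeta_0\|+L\|r_1\|+Le^{-2\tau_1})$.

Choose $L$ large, then $\varrho$ small, then $\tau_1$ large. For $r_1$ in a fixed small ball and $\zeta$ near $\zeta_0$, the map is a contraction of the ball of radius $\varrho$. Its fixed point is a uniform limit of iterates that are holomorphic in $(r_1,\zeta)$. So the value of $p(\tau_1)$ at the fixed point is an analytic function $\chi(r_1,\zeta)$, which is real for real arguments.

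We claim that, for real $\zeta$ near $\zeta_0$,
$$\zeta\in\mathcal Z\iff\bar p_\zeta(\tau_1)=\chi\big(\bar r_\zeta(\tau_1),\zeta\big).\tag{20}$$
For large $\tau_1$, Stage 1 at $\zeta_0$ shows that both sides of the equation are defined near $\zeta_0$. They are analytic, because solutions of (3) depend analytically on $\zeta$ on compact intervals. If the equation holds, then $\bar\theta_\zeta$ is bounded, so $\zeta\in\mathcal Z$.

Conversely, let $\zeta\in\mathcal Z$. By Stage 1, $\bar\theta_\zeta\to\theta^*(\zeta)$. The implicit function theorem applied to $f(p,0;\zeta)=0$, together with uniqueness of $\theta^*(\zeta)$, shows that this limit is close to $\theta^*$. So the trajectory eventually lies in
$$\mathcal U=\{\|p\|<\varrho,\ L\|r\|<\varrho\}.$$
It cannot enter $\mathcal U$ after time $\tau_1$. Indeed, Lemma 1 gives $L\|r\|<\varrho$ at all such times, and on the boundary face $\|p\|=\varrho$ we have
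$$\tfrac d{d\tau}\|p\|\ge\varrho-C\big(\varrho^2+\varrho/L+\|\zeta-\zeta_0\|\big)>0.$$
So the trajectory lies in $\mathcal U$ for all $\tau\ge\tau_1$, and it equals the fixed point. This proves (20).

By the identity theorem, the interior of $\mathcal Z$ is both open and closed. If it is empty, $\mathcal Z$ is locally the zero set of a nonzero analytic map, and so has measure zero. It thus suffices to find one parameter outside $\mathcal Z$.

**Step 2: an example.** Assume $R_1>0$. Let $A$ have first row $e_1+\epsilon e_2$ and remaining rows $e_3,\dots,e_{m+1}$, and let $y=(1,0,\dots,0)$. The first two coordinates decouple from the rest. The constants in Lemma 1 are uniform for $\epsilon\in[0,1]$. Put
$$\Psi_i(\epsilon)=\int_0^\infty\psi_i(\bar\theta_i)\,\xi^{-2}\,d\xi.$$
At $\epsilon=0$, we have $\bar w_1'>0$ whenever $\bar w_1=0$. So $\bar\theta_1>0$ for all $\xi>0$, and $\Psi_1(0)>0$. By dominated convergence, $\Psi_1(\epsilon)\ge c$ for small $\epsilon$.

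Suppose $\omega=0$. Then (14) gives $\Psi_2=\epsilon\Psi_1\ge c\epsilon$. On the other hand, (13) gives
$$\tfrac d{d\tau}F_2(\bar\theta_2)=G_2(\bar\theta_2)+O(\epsilon).$$
The function $G_2$ has the sign of $F_2$ and at least its magnitude. Boundedness of $\bar\theta$ therefore forces $|F_2(\bar\theta_2)|\le C\epsilon$ at all times. Also $\bar w_2'=O(\epsilon)$ by (3). Hence $|\bar\theta_2|\le C\epsilon\min(1,\xi^2)$, and $\Psi_2=O(\epsilon^3)$. This is a contradiction for small $\epsilon>0$. ∎

### C.4 Proof of Corollary 5

**Part 1.** Let $I$ be the set of indices $i$ for which $e_i$ is in the row space of $A$. If these vectors span the row space, the coordinates outside $I$ receive no guidance and return to their input values. The coordinates in $I$ are determined in the limit by $A\hat x\to y$.

Otherwise $|I|<m$, so $A\mathbb R^I$ is a proper subspace of $\mathbb R^m$. For each $i\notin I$, some $k\in\ker A$ has $k_i\ne0$. So $\gamma=0$ forces $\theta^*_i=0$ for all $i\notin I$, and then $y=A\mu_0(\theta^*)\in A\mathbb R^I$. For every other $y$, case (a) or (b) of Theorem 3 holds.

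**Part 2.** The blocks decouple, so we may assume there is only one. By permutation symmetry, $\bar w$ is a constant vector. Since $A\omega=0$, we get $\omega=0$. Likewise $\theta^*=(s,\dots,s)$, and (5) gives the stated $\gamma$.

Here $V=\ker A$ and $Q_+=P$. The nonzero map $\ell$ commutes with all coordinate permutations and takes values in $\ker A$. It is therefore a nonzero multiple of $P$. The map $x\mapsto z$ applies the same injective function to every coordinate. So $\ell z(x)\ne0$ exactly when $x$ is not constant.

**Part 3.** Here $\psi_i=0$ for $i\ge2$. By (14), $\omega=\Psi Pe_1$ with $\Psi=\int_0^\infty\psi_1(\bar\theta_1)\xi^{-2}d\xi$. It suffices to show that $\bar\theta_1>0$ for all $\xi>0$.

This holds for small $\xi$, because $\bar w_1'(0)>0$. At a first positive zero of $\bar\theta_1$, we would have $F(\bar\theta)=\mu_0(\bar\theta)=\bar\theta$. By (14), $P\bar\theta=cPe_1$ for some $c>0$. Taking first coordinates,
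$$0=\bar\theta_1=\langle v,\bar\theta\rangle v_1+c(1-v_1^2).$$
So $\langle v,\bar\theta\rangle<0$, which gives $\bar r>0$ and $\bar w_1'>0$. This is impossible at a first zero. ∎

## D Deferred proofs from Section 3.3

We prove Theorem 6. Constants depend only on $R_{\max}$, and primes denote derivatives in $\alpha$. The energy below is a shifted analogue of the negative log-density of the DPS surrogate path in [PPM+26].

Let $J^0=J_0(0)$ and $b=(J^0)^{-1}A^+(y-A\bar c)$, where $A^+$ is the pseudoinverse. Then $\|b\|\le d_y$ and $y_\alpha'=AJ^0b$. Write $h$, $\mu$ and $J$ for the values of $h_\alpha$, $\mu_\alpha$ and $J_\alpha$ at $\alpha X$, and set
$$r=y_\alpha-A\mu,\qquad g=\sigma^{-2}JA^\top r,\qquad\mathcal E=\tfrac12\|X-b\|^2+\tfrac12\sigma^{-2}\|r\|^2.$$
We have $X'=h+g$ and $r'=A\big(J^0b-J(X+\alpha X')-\partial_\alpha\mu\big)$. When we differentiate $\mathcal E$, the terms $\langle X-b,g\rangle$ cancel, leaving
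$$\mathcal E'=\langle X-b,h\rangle-\alpha\|g\|^2-\alpha\langle g,h\rangle+\sigma^{-2}\big\langle A^\top r,\,(J^0-J)b-\partial_\alpha\mu\big\rangle.$$

Since $J\succeq\mathrm{Id}$, we have $\sigma^{-2}\|A^\top r\|\le\|g\|$. The derivatives of $h_\alpha$ and $\Sigma_\alpha$ in $\theta$ and $\alpha^2$ are cumulants of bounded random variables. Hence
$$\|\partial_\alpha\mu\|\le C\alpha,\qquad\|J-J^0\|\le C\min\{1,\alpha(1+\|X\|)\}\le C\sqrt{\alpha(1+\|X\|)}.$$
Substituting these bounds and maximizing over $\|g\|$ gives
$$\begin{aligned}\mathcal E'&\le C\|X-b\|-\alpha\|g\|^2+C\|g\|\Big(\alpha+d_y\sqrt{\alpha(1+\|X\|)}\Big)\\&\le C\|X-b\|+C+Cd_y^2(1+\|X\|).\end{aligned}$$
Let $N=\sqrt{2\mathcal E+(1+d_y)^2}$. Then $1+\|X\|\le2N$, so $N'=\mathcal E'/N\le C(1+d_y^2)$.

At $\alpha_0=e^{-T}$, the latent satisfies $\|X\|\le\|x\|+R_{\max}$, and $\|\mu-\bar c\|\le C\alpha_0(1+\|x\|)$. The assumption on $T$ then gives
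$$\|r(\alpha_0)\|\le C\alpha_0\|A\|(1+\|x\|+d_y)\le C\sigma(1+d_y).$$
So $N(\alpha_0)\le\|x\|+C(1+d_y)$, and $N(1)\le\|x\|+C(1+d_y^2)$.

At $\alpha=1$ we have $r=y-A\hat x$. The left side of the claimed bound is therefore at most $N(1)+d_y$. ∎
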